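# Exponential rarity of flat regions in finite local-depth circuits with extensive causal cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational ground state preparation requires an energy landscape that is not flat. Zhang, Liu and Zhang proved that each derivative of a random finite local-depth circuit (FLDC) has a variance bounded below independently of the number $N$ of qubits. In this Letter, we strengthen their theorem from the variance of one derivative to the joint law of extensively many. In any circuit of Haar-random blocks, derivatives with separated path sets obey a product bound, as if they were independent, even when all their causal cones overlap. For FLDCs and local Hamiltonians of bounded degree, the derivatives of any $n$ blocks fall below $\varepsilon$ times the Zhang–Liu–Zhang scale with probability at most $(c\varepsilon)^{\Omega(n)}$. This is optimal up to the constants. The absence of barren plateaus therefore extends to correlated initializations that are not designs. It also persists under momentum descent, where gradients decay at most at an exponential rate independent of $N$. Finally, gradient flow lowers the energy by $\Omega(N)$ in unit time with probability $1-e^{-\Omega(N)}$.

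*Introduction.—* A variational quantum eigensolver can make progress only where its gradient is large enough to measure. Deep random circuits fail this test because of barren plateaus [2]. Shallow circuits pass it for local Hamiltonians [3,4], but they cannot prepare topological order. Zhang, Liu and Zhang [1] showed that the relevant depth is the *local* depth $\chi$, the largest number of blocks acting on one qubit. For independent 2-design blocks on at most $\beta$ qubits and an $r$-local Hamiltonian $H=\sum_j\lambda_jh_j$, they proved
$$
\operatorname{Var}[\partial_kC]\ \ge\ \Lambda_k:=4^{-r\chi\beta}\sum_j2\lambda_j^2 , \tag{1}
$$
where the sum covers the terms that overlap block $k$. This holds even when the global depth and the causal cones are extensive.

Related work also concerns second moments. Napp [5] expressed the cost variance through a random walk. Letcher, Woerner and Zoufal [6] removed the design assumption for Clifford gates and independent Pauli rotations. Deshpande *et al.* [7] proved path bounds for dynamic circuits. Equation (1) remains the guarantee used in recent work on FLDCs [8]. Among statements in probability, Ref. [9] obtains a large gradient with inverse-polynomial probability in noisy circuits, and Ref. [10] treats specially constructed initializations.

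No estimate on individual derivatives can show that the flat part of a landscape is exponentially small. Every derivative of $\cos(\theta_1+\dots+\theta_M)$ is typically of order one, yet all of them are below $\varepsilon$ on a set of volume about $\varepsilon$. This matters because a warm start, or a few steps of training, confines the parameters to a volume $e^{-\Theta(N)}$. Equation (1) allows all of that volume to be flat.

In this Letter, we bound the joint distribution of the derivatives at the scale (1). The flat region turns out to have volume $\varepsilon^{\Omega(N)}$, which is small enough to control both correlated initializations and training trajectories. At finite global depth, distant derivatives are independent. In an FLDC they need not be, and this is the main obstacle.

*Basic setup.—* The circuit is $\mathbf U=B_M\cdots B_1$. Block $B_k$ acts on the qubit set $s(B_k)$, and every qubit belongs to some block. The cost is $C=\operatorname{tr}(H\mathbf U\rho_0\mathbf U^\dagger)$ with $\rho_0=|0\rangle\langle0|^{\otimes N}$. The $h_j$ are distinct nonidentity Pauli strings with supports $A_j$ of size at most $r$.

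As in Ref. [1], the differentiated gate lies between two random sub-blocks:
$$B_k=R_ke^{-i\theta_k\Omega_k}L_k,\qquad \partial_kC=\partial C/\partial\theta_k,$$
where $\Omega_k$ is a nonidentity Pauli string. Unless stated otherwise, all $L_k,R_k$ are independent and Haar distributed on the special unitary group. We may then set $\theta_k=0$. Variances under this law equal those under any 2-designs.

The block gradient $\nabla_kC$ has one component for each nonidentity Pauli string $\Omega$ on $s(B_k)$, namely the derivative along $B_k\mapsto e^{-i\theta\Omega}B_k$. We use the metric in which these directions are orthonormal. Expanding $R_k\Omega_kR_k^\dagger$ in Pauli strings gives $|\partial_kC|\le\|\nabla_kC\|$. We write $\operatorname{vol}$ for the product Haar probability measure on the blocks.

*General product bound.—* The path sets of Ref. [1] connect a term $h_j$ to the initial state through block $k$, and each contributes a weight to the variance. Let $V_k$ be the total weight of the path sets chosen for block $k$, discounted by a factor $3$ per block used. Call two derivatives *separated* if their path sets share no block and the chosen terms have disjoint neighborhoods in $H$. The Supplemental Material gives the exact definitions.

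**Theorem 1 (informal version).** *In any architecture, a family $K$ of pairwise separated derivatives satisfies*
$$
\Big|\mathbb E\exp\Big(i\sum_{k\in K}\xi_k\,\partial_kC\Big)\Big|\le\prod_{k\in K}\Big(\frac{c}{|\xi_k|\sqrt{V_k}}\Big)^{\alpha},
$$
*where $\alpha,c>0$ depend only on $r$. Hence they all obey $|\partial_kC|\le\varepsilon\sqrt{V_k}$ with probability at most $(c\varepsilon)^{\alpha|K|}$.*

The causal cones do not enter. To see why, perturb all the chosen gates at once and follow the perturbation forward in time. Each path set carries a signal. A block outside the path set cannot weaken that signal. A block inside it mixes the signal with whatever arrives from the rest of the circuit, but the block is fresh randomness, so a cancellation is unlikely whatever has arrived. Since each block can weaken only one signal, the failure bounds multiply.

*Finite local-depth circuits.—* Define the *flat region* $\mathcal Z(\tau,\delta)$ as the set of circuits in which at least $\delta M$ blocks have $\|\nabla_kC\|\le\tau$.

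**Theorem 2.** *Let $\mathbf U$ have local depth at most $\chi$ and block size at most $\beta$. Let $H$ be $r$-local with at most $z$ terms on each qubit, and put $\Delta=2\beta^2\chi^2z^4r^4$. There are $\alpha,c>0$, depending only on $r$, such that for every set $K$ of $n$ blocks with $\Lambda_k>0$, all real $v_k$ and all $\varepsilon>0$,*
$$
\Pr\Big[\frac1n\sum_{k\in K}\frac{(\partial_kC-v_k)^2}{\Lambda_k}\le\varepsilon^2\Big]\le(c\varepsilon)^{\alpha\max\{1,\,n/\Delta\}}. \tag{2}
$$
*If $\Lambda_k\ge\Lambda>0$ for every block, then for all $\tau,\delta>0$,*
$$
\operatorname{vol}\mathcal Z(\tau,\delta)\le\Big[2\big(c\tau/\sqrt\Lambda\big)^{\alpha\delta}\Big]^{M/\Delta}. \tag{3}
$$

*Proof outline.* Apply Theorem 1 to the straight wires used in Ref. [1]. The blocks split into $\Delta$ separated families, which Hölder's inequality recombines. The full proof is in the Supplemental Material. □

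The case $n=1$ does not involve $z$. It returns Eq. (1), for all 2-designs, up to a factor depending only on $r$. The main gain is the factor $n$ in the exponent. For an FLDC, all but a fraction $\delta$ of the blocks have gradients of order one, except with probability $e^{-\Omega(N)}$. For $\chi=O(\log N)$, these gradients are at least inverse polynomial, except with probability $e^{-\Omega(N/\log^2N)}$.

One layer of single-qubit blocks shows the limits of Eq. (2). For $H=\sum_qZ_q$, the derivatives are independent, and $n$ of them are below $\varepsilon\le1$ with probability at least $(\varepsilon/2)^n$. The order $n\log(1/\varepsilon)$ of the exponent is therefore optimal. For $H=Z_1\sum_{q>1}Z_q$, the $N-1$ derivatives with $q>1$ share the factor $\langle Z_1\rangle$. They are all below $\varepsilon$ with probability at least $\varepsilon/2$, so the dependence on $z$ cannot be removed. Finally, derivatives of Clifford blocks vanish with positive probability, so Eq. (2) cannot hold for every 2-design. An exponential tail does survive for 2-designs, as shown next.

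*Training of FLDC.—* Now fix $r,z,\beta,\chi$ and $\lambda>0$. Assume that $|\lambda_j|\le1$ and that every qubit lies in a term with $|\lambda_j|\ge\lambda$.

Call an initialization *$b$-diffuse* if its density $f$ with respect to $\operatorname{vol}$ satisfies $\int f^{1+b}\le e^{N/b}$. This requires neither independence nor a design property. Two examples with $b>0$ independent of $N$ are the Gibbs law of $C$ at fixed temperature, and a warm start that draws each block from a ball of fixed radius about an arbitrary center.

Momentum descent with a clipped gradient is the iteration
$$
p\leftarrow\gamma p-\operatorname{clip}_\varrho(\nabla C),\qquad B_k\leftarrow\exp\Big(-i\eta\sum_\Omega p_{k,\Omega}\,\Omega\Big)B_k. \tag{4}
$$
Here $0<\gamma<1$, and $\operatorname{clip}_\varrho$ projects onto the ball of radius $\varrho$. The initial momentum is uniform in that ball and independent of the circuit. The numbers $\eta,\varrho>0$ are arbitrary.

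**Theorem 3.** *Under these assumptions, the following hold with constants independent of $N$.*

*(a) For fixed $b,\gamma,\delta$ there is $\mu$ with the following property. Start (4) from any $b$-diffuse initialization. With probability at least $1-e^{-N}$, at every step $t\ge0$, all but at most $\delta M$ blocks satisfy $\|\nabla_kC\|>e^{-\mu(1+t)}$.*

*(b) There is $c_1>0$ such that, with probability at least $1-e^{-c_1N}$ over a Haar initialization, $\|\nabla C\|^2\ge c_1N$ throughout the ball of radius $c_1\sqrt N$ about the initial circuit. On this event, gradient flow lowers $C$ by $\Omega(N)$ within unit time.*

*(c) There is $c_2>0$ such that, for arbitrary independent 2-design blocks, $\|\nabla C\|^2\ge c_2N$ with probability at least $1-e^{-c_2N}$.*

At $t=0$, part (a) removes the independence and design hypotheses of Ref. [1] for all but a fraction $\delta$ of the blocks. For $t>0$, it shows that a fixed fraction of the block gradients cannot become exponentially small in $N$ before step $\Omega(N)$. Since $\|H\|\le zN$, the descent in part (b) covers a constant fraction of the distance to the ground energy.

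*Discussion.—* Finite local depth makes the flat region exponentially rare, although distant derivatives may depend on the same gates. We have not optimized $\alpha$, for which the proof gives $10^{-r-1}$, and we do not improve the numerical constant in Eq. (1). Exactly shared parameters have no density and are not covered by Theorem 3(a). We also make no claim of convergence to the ground state. That question involves local minima, which have recently been studied for matrix product states [11].

---

# Supplemental Material

Section I collects estimates on negative moments. Section II defines the path weights and proves the three theorems.

## I. Preliminaries

For a bounded random variable $Y\ge0$ and $a>0$, define
$$\mathcal T_a[Y]=\big(\mathbb E\,Y^{-a/2}\big)^{-2/a},$$
with value $0$ if the expectation is infinite. This quantity will replace the expectation used in variance calculations.

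**Lemma S1.** *$\mathcal T_a$ is monotone and positively homogeneous in $Y$, and nonincreasing in $a$. It satisfies the tower rule $\mathcal T_a[Y]=\mathcal T_a[\mathcal T_a[Y\mid\mathcal G]]$ for any $\sigma$-algebra $\mathcal G$, and it is superadditive:*
$$\mathcal T_a[Y_1+Y_2]\ge\mathcal T_a[Y_1]+\mathcal T_a[Y_2].$$

**Proof.** Monotonicity in $a$ is Jensen's inequality, and only superadditivity needs further argument. We may assume $t_l=\mathcal T_a[Y_l]>0$ for $l=1,2$. Then $(Y_1+Y_2)/(t_1+t_2)$ is a convex combination of $Y_1/t_1$ and $Y_2/t_2$. By convexity of $x^{-a/2}$, its moment of order $-a/2$ is at most $1$. ∎

Let $B$ be Haar distributed on a block of dimension $d$, and let $Y$ be Hermitian on all $N$ qubits. Write a Pauli string as $\sigma=\omega\otimes\sigma'$, with $\omega$ on the block. For $\omega\ne I$, Schur orthogonality gives
$$
\mathbb E\big[\operatorname{tr}(\sigma BYB^\dagger)^2\big]=\frac1{d^2-1}\sum_{\omega'\ne I}\operatorname{tr}\big((\omega'\otimes\sigma')Y\big)^2. \tag{S1}
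$$
Here and below, $\operatorname{tr}(\cdot)^2$ is the square of the trace. For $\omega=I$, the trace does not depend on $B$.

We use two published facts.

- If a $d\times d$ Hermitian matrix with distinct eigenvalues is conjugated by a Haar unitary, the ordered eigenvalues of its leading principal submatrices of sizes $1,\dots,d-1$ are jointly uniform on the convex polytope defined by interlacing [12].
- Log-concavity of probability measures is preserved by affine maps and weak limits. A log-concave law on $\mathbb R$ is a point mass or has a log-concave density [13].

**Lemma S2.** *Let $0<a\le1/10$.*

*(i) If $\sigma$ is nontrivial on the block and $Z=\operatorname{tr}(\sigma BYB^\dagger)$, then $\mathcal T_a[(v+Z)^2]\ge\mathbb EZ^2/8$ for every real $v$.*

*(ii) For every qubit set $A$, the sum $Y_A=\sum_{\operatorname{supp}\sigma=A}\operatorname{tr}(\sigma BYB^\dagger)^2$ satisfies $\mathcal T_a[Y_A]\ge\mathbb EY_A/3$.*

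**Proof.** It suffices to take $a=1/10$.

(i) A partial trace gives $Z=\operatorname{tr}(\omega BY'B^\dagger)$ with $Y'$ Hermitian on the block. In an eigenbasis of $\omega$, this is twice the trace of the leading submatrix of size $d/2$, minus $\operatorname{tr}Y'$. By the two facts above, $Z$ is log-concave. It is symmetric because $\omega$ is unitarily equivalent to $-\omega$. Discarding the trivial case $Z=0$, we may assume that $Z$ has an even log-concave density.

Let $f$ be the density of $|Z|$, and let $f_0$ be the exponential density with the same second moment. Since $\log(f/f_0)$ is concave, $\{f>f_0\}$ is an interval. Unless $f=f_0$, equality of the masses and second moments forces two sign changes. The endpoints of the interval therefore satisfy $0<x_1<x_2<\infty$.

Choose $e_0,e_1$ so that $\phi(x)=x^{-a}-e_0-e_1x^2$ vanishes at $x_1$ and $x_2$. As $\phi$ is convex in $x^2$, we have $\phi\,(f-f_0)\le0$ almost everywhere. Integration gives
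$$
\mathbb E|Z|^{-a}\le\int x^{-a}f_0(x)\,dx=\Gamma(1-a)\,(\mathbb EZ^2/2)^{-a/2}. \tag{S2}
$$
The density of $Z$ is even and unimodal, so $\mathbb E|v+Z|^{-a}\le\mathbb E|Z|^{-a}$. Part (i) follows from $2\,\Gamma(0.9)^{20}<7.6$.

(ii) If $A$ misses the block, $Y_A$ is constant. Otherwise, pick a qubit $q$ of $A$ in the block, and group the strings into triples that differ only at $q$. The three traces in a triple form a vector $\mathbf x\in\mathbb R^3$ whose law is rotation invariant.

Hence one component $Z$ of $\mathbf x$ has the law of $|\mathbf x|U$, with $U$ independent and uniform on $[-1,1]$. Since $\mathbb E|U|^{-a}=1/(1-a)$ and $\mathbb EU^2=1/3$, Eq. (S2) becomes
$$\mathbb E|\mathbf x|^{-a}\le\Gamma(2-a)\,(\mathbb E|\mathbf x|^2/6)^{-a/2}.$$
As $6\,\Gamma(1.9)^{20}<2.8$, we get $\mathcal T_a[|\mathbf x|^2]\ge\mathbb E|\mathbf x|^2/3$. Summing over the triples with Lemma S1 proves (ii). ∎

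Next, let $u_q\in SU(2)$ be independent and Haar distributed, and let $O_q\in SO(3)$ be the corresponding rotations. Let $\mathcal F_r$ be the real span of the monomials made of at most $r$ matrix entries taken from distinct $O_q$. These monomials are orthogonal, and one of degree $m$ has mean square $3^{-m}$.

The next lemma is an analogue of the dimension-free estimates of Refs. [14,15]. The regularized integration by parts is a device from Malliavin calculus, used for example in Ref. [16].

**Lemma S3.** *Put $a_r=10^{-r-1}$. There is $\kappa_r<\infty$, independent of the number of variables, such that every $F\in\mathcal F_r$ satisfies*
$$
\mathcal T_{a_r}[F^2]\ge\mathbb EF^2/\kappa_r,\qquad|\mathbb Ee^{iF}|\le(\kappa_r/\operatorname{Var}F)^{a_r/2}. \tag{S3}
$$

**Proof.** First let $f$ be affine in a single rotation. It is a quadratic form in a unit quaternion, which is uniform on $S^3$. Let the eigenvalues of the form be $e_1,\dots,e_4$, with $|e_1|=\max|f|$. For a standard Gaussian $\zeta\in\mathbb R^4$ and $a=1/10$,
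$$
\mathbb E|\zeta|^{-2a}\;\mathbb E|f|^{-a}=\mathbb E\Big|\sum_le_l\zeta_l^2\Big|^{-a}\le|e_1|^{-a}\sup_{x\in\mathbb R}\mathbb E|\zeta_1^2-x|^{-a}\le|e_1|^{-a}\,\mathbb E|\zeta_1|^{-2a}.
$$
The last step is immediate for $x\le0$. For $x>0$, factor $\zeta_1^2-x$ and use Cauchy–Schwarz and unimodality. Thus, for an absolute constant $\kappa_*$,
$$\mathcal T_a[f^2]\ge\mathbb Ef^2/\kappa_*\qquad(a\le1/10). \tag{S4}$$

We now induct on $r$. The case $r=0$ is trivial. For $r\ge1$, put $a=a_{r-1}$ and $\varsigma^2=\operatorname{Var}F$, which we may assume positive. Below, $c$ denotes constants depending only on $r$.

Let $D_l$ run over the derivatives along $u_q\mapsto e^{-i\theta\omega/2}u_q$, for all $q$ and $\omega\in\{X,Y,Z\}$. They preserve $\mathcal F_r$ and are antisymmetric in $L^2$. The operator $\mathcal L=\sum_lD_l^2$ multiplies a monomial of degree $m$ by $-2m$. For $G=\sum_l(D_lF)^2$, this gives
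$$
2\varsigma^2\le\mathbb EG\le2r\varsigma^2,\qquad\mathbb E(\mathcal LF)^2\le4r^2\varsigma^2,\qquad\mathbb E\sum_{l,m}(D_lD_mF)^2\le2r\,\mathbb EG\le4r^2\varsigma^2. \tag{S5}
$$

If $D_l$ acts on $u_q$, then $D_lF$ is linear in $O_q$, with coefficients that belong to $\mathcal F_{r-1}$ in the other variables. Its mean square over $u_q$ is one third of the sum of the squared coefficients. Equation (S4), the induction hypothesis and Lemma S1 therefore give
$$\mathcal T_a[(D_lF)^2]\ge\mathbb E(D_lF)^2/(\kappa_*\kappa_{r-1}).$$
Summing over $l$ yields $\mathcal T_a[G]\ge\varsigma^2/c$.

For $x>0$, integration by parts gives
$$
\mathbb Ee^{iF}=\mathbb E\Big[\frac{x\,e^{iF}}{G+x}\Big]+i\,\mathbb E\Big[e^{iF}\sum_lD_l\Big(\frac{D_lF}{G+x}\Big)\Big].
$$
The first term has modulus at most $\mathbb E(x/G)^{a/2}\le c(x/\varsigma^2)^{a/2}$. The sum in the second term equals
$$\frac{\mathcal LF}{G+x}-\frac{2\sum_{l,m}D_lF\,D_mF\,D_lD_mF}{(G+x)^2}.$$
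By Cauchy–Schwarz and (S5), its mean absolute value is at most $6r\varsigma/x$. Taking $x=\varsigma^{3/2}$, and using the trivial bound when $\varsigma<1$, we obtain
$$|\mathbb Ee^{iF}|\le\min\{1,c\,\varsigma^{-a/4}\}. \tag{S6}$$
This implies the second inequality in (S3).

For the first, normalize $\mathbb EF^2=1$ and let $0<\varepsilon\le1/4$. If $\varsigma^2<\varepsilon$, then $|\mathbb EF|\ge\sqrt3/2$, and Chebyshev's inequality gives $\Pr[|F|\le\varepsilon]\le4\varepsilon$. Otherwise, (S6) and a standard Gaussian $\zeta\in\mathbb R$ give
$$
\Pr[|F|\le\varepsilon]\le e^{1/2}\,\mathbb Ee^{-F^2/2\varepsilon^2}=e^{1/2}\,\mathbb E_\zeta\mathbb Ee^{i\zeta F/\varepsilon}\le c(\varepsilon/\varsigma)^{a/4}\le c\,\varepsilon^{a/8}.
$$
Integrating this tail bound gives $\mathbb E|F|^{-a/10}\le c$, which closes the induction. ∎

## II. Theorems and Proofs

We describe path sets through the backward Pauli walk that underlies Refs. [1,4].

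**Definition S1.** The *walk from $h_j$* starts at a uniformly random Pauli string with support $A_j$ and meets the blocks in the order $M,\dots,1$. If the string is trivial on the current block, nothing happens. Otherwise the walk *visits* the block, and the substring there is replaced by a uniformly random nonidentity string. For a set $P$ of blocks containing $k$, put
$$
W(j,k,P)=2\Pr\big[\text{the walk visits }k,\text{ visits no block outside }P,\text{ and ends in }\{I,Z\}^{\otimes N}\big].
$$

The weight $2^{1-2l(P)-w(P)}$ in Ref. [1], expressed through length and head width, arises as a lower bound on $W$ by prescribing the wires that the walk occupies. We work with $W$ itself.

**Definition S2.** For each block $k$ of interest, choose a set $J_k$ of terms and, for each $j\in J_k$, a set $P_{kj}\ni k$ of blocks. Put
$$V_k=\sum_{j\in J_k}\lambda_j^2\,3^{-|P_{kj}|}\,W(j,k,P_{kj}).$$
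Let $P_k=\bigcup_{j\in J_k}P_{kj}$ and $S_k=\bigcup_{j\in J_k}A_j$. Let $\bar S_k$ be the union of the supports of all terms of $H$ that meet $S_k$. Two blocks $k,k'$ are *separated* if $P_k\cap P_{k'}=\varnothing$ and $\bar S_k\cap\bar S_{k'}=\varnothing$.

Fix a set $K$ of blocks and real numbers $\xi_k$ for $k\in K$, and put $\xi_k=0$ for $k\notin K$. Let $\rho_t$ be the state after $t$ blocks, and let $X_t=\sum_k\xi_k\,\partial_k\rho_t$. Then $X_0=0$ and
$$
\rho_t=B_t\rho_{t-1}B_t^\dagger,\qquad X_t=B_t\big(X_{t-1}-i\xi_t[L_t^\dagger\Omega_tL_t,\rho_{t-1}]\big)B_t^\dagger. \tag{S7}
$$
Here $B_t=R_tL_t$ and $L_t$ are independent Haar unitaries. The signal that arrives at term $j$ is
$$y_j=3^{-|A_j|}\sum_{\operatorname{supp}\sigma=A_j}\operatorname{tr}(\sigma X_M)^2.$$
The following lemma is the central step.

**Lemma S4.** *For each $k\in K$, choose a term $j_k$ and a set $P^{(k)}\ni k$ of blocks. Suppose the sets $P^{(k)}$ are pairwise disjoint. Then, for $0<a\le1/10$,*
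$$
\mathcal T_a\Big[\prod_{k\in K}y_{j_k}\Big]\ge\prod_{k\in K}\frac{\xi_k^2}{8}\,3^{-|P^{(k)}|}\,W(j_k,k,P^{(k)}).
$$

**Proof.** Fix $k$ for the moment. Let $\pi_t(\sigma)$ be the probability that the walk from $h_{j_k}$ is at $\sigma$ after meeting blocks $M,\dots,t+1$ and has obeyed the visiting conditions so far. The passage from $\pi_t$ to $\pi_{t-1}$ has three cases.

- If $t\notin P^{(k)}$, the weights of strings nontrivial on block $t$ are deleted.
- If $t\in P^{(k)}\setminus\{k\}$, the weights $\pi_t(\omega\otimes\sigma')$ with $\omega\ne I$ are averaged over such $\omega$, for each $\sigma'$.
- If $t=k$, the same averaging is done, and the weights of strings trivial on the block are deleted.

By induction, $\pi_t(\sigma)$ depends only on the support of $\sigma$. Define
$$
Y_k(t)=\begin{cases}2\xi_k^2\sum_\sigma\pi_t(\sigma)\operatorname{tr}(\sigma\rho_t)^2,&t<k,\\[2pt]\sum_\sigma\pi_t(\sigma)\operatorname{tr}(\sigma X_t)^2,&t\ge k.\end{cases}
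$$
This depends only on the sub-blocks with index at most $t$. Its endpoints are $Y_k(0)=\xi_k^2W(j_k,k,P^{(k)})$ and $Y_k(M)=y_{j_k}$. We treat one step, conditioning throughout on the sub-blocks with index less than $t$.

(i) Let $t\notin P^{(k)}$. A string trivial on block $t$ commutes with $B_t$ and with $L_t^\dagger\Omega_tL_t$. By (S7), its traces against $\rho$ and $X$ do not change, even if $\xi_t\ne0$. Hence $Y_k(t)\ge Y_k(t-1)$ with certainty.

(ii) Let $t\in P^{(k)}\setminus\{k\}$. Disjointness implies $t\notin K$, so $\xi_t=0$. Equation (S1) gives $\mathbb EY_k(t)=Y_k(t-1)$. Grouping the strings by support and applying Lemmas S1 and S2(ii), we get
$$\mathcal T_a[Y_k(t)]\ge Y_k(t-1)/3.$$

(iii) Let $t=k$. Conditioning also on $L_k$ and arguing as in (ii) for $B_k$ gives
$$
\mathcal T_a[Y_k(k)\mid L_k]\ge\frac13\sum_\sigma\pi_{k-1}(\sigma)\big(\operatorname{tr}(\sigma X_{k-1})+\xi_kZ_\sigma\big)^2,
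$$
where $Z_\sigma=\operatorname{tr}\big(\Omega_kL_k(-i[\rho_{k-1},\sigma])L_k^\dagger\big)$. Lemmas S1 and S2(i), applied to $L_k$, yield
$$\mathcal T_a[Y_k(k)]\ge\frac{\xi_k^2}{24}\sum_\sigma\pi_{k-1}(\sigma)\,\mathbb EZ_\sigma^2.$$

By (S1), $\mathbb EZ_\sigma^2$ is the average of $\operatorname{tr}(-i[\sigma,\Omega]\rho_{k-1})^2$ over the nonidentity strings $\Omega$ on the block. For each $\omega'\ne I$, exactly $d^2/2$ pairs $(\omega,\Omega)$ satisfy $-i[\omega,\Omega]=\pm2\omega'$, one for each $\Omega$ anticommuting with $\omega'$. Therefore
$$
\sum_{\omega\ne I}\mathbb EZ_{\omega\otimes\sigma'}^2=\frac{2d^2}{d^2-1}\sum_{\omega'\ne I}\operatorname{tr}\big((\omega'\otimes\sigma')\rho_{k-1}\big)^2.
$$
The weight $\pi_{k-1}(\omega\otimes\sigma')$ is constant over $\omega\ne I$ and vanishes for $\omega=I$. It follows that
$$\mathcal T_a[Y_k(k)]\ge Y_k(k-1)/24.$$

Now consider the product $\prod_{k\in K}Y_k(t)$. At each step, at most one factor is in case (ii) or (iii). By (i), every other factor is at least its previous value, which the conditioning fixes. By the tower rule, $\mathcal T_a$ of the product thus loses at most a factor $3$ at each block of $\bigcup_kP^{(k)}$, and a further factor $8$ at each block of $K$. Iterating from $t=0$ to $t=M$ proves the lemma. ∎

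**Theorem 1.** *Let $H$ be $r$-local and put $\alpha=10^{-r-1}$. There is $c$, depending only on $r$, such that the following holds for every architecture and every set $K$ of $n$ blocks with $V_k>0$. If the blocks of $K$ are pairwise separated, then for all nonzero $\xi_k$,*
$$
\Big|\mathbb E\exp\Big(i\sum_{k\in K}\xi_k\,\partial_kC\Big)\Big|\le\prod_{k\in K}\Big(\frac c{|\xi_k|\sqrt{V_k}}\Big)^\alpha. \tag{S8}
$$
*If $K$ can be partitioned into $\Delta$ classes, each pairwise separated, then for all real $v_k$ and $\varepsilon>0$,*
$$
\Pr\Big[\frac1n\sum_{k\in K}\frac{(\partial_kC-v_k)^2}{V_k}\le\varepsilon^2\Big]\le(c\varepsilon)^{\alpha n/\Delta}. \tag{S9}
$$

**Proof.** Append an independent Haar rotation $u_q$ to each qubit at the end of the circuit, and put $u=\bigotimes_qu_q$. Each $u_q$ can be absorbed into the sub-block $R_k$ of the last block acting on $q$. The joint law of the derivatives is therefore unchanged. The phase in (S8) becomes
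$$F=\sum_j\lambda_j\operatorname{tr}(h_j\,uX_Mu^\dagger),$$
with $X_M$ independent of $u$.

Condition on $X_M$. Then $F\in\mathcal F_r$, because
$$\operatorname{tr}(h_j\,uX_Mu^\dagger)=\sum_{\operatorname{supp}\sigma=A_j}\operatorname{tr}(\sigma X_M)\prod_{q\in A_j}(O_q)_{h_j(q),\sigma(q)}.$$
These functions are orthogonal for distinct $j$, and their mean squares are $y_j$.

Let $F_k$ be the part of $F$ coming from the terms that meet $S_k$. It depends only on the rotations in $\bar S_k$. These sets are disjoint, so no term occurs in two of the $F_k$. The remainder $F-\sum_kF_k$ involves no rotation in $\bigcup_kS_k$. Integrating first over those rotations and using Lemma S3, we find
$$
|\mathbb E_ue^{iF}|\le\prod_k\mathbb E_u\big|\mathbb E_{S_k}e^{iF_k}\big|\le\prod_k\mathbb E_u\big(\kappa_r/\operatorname{Var}_{S_k}F_k\big)^{\alpha/2}.
$$

Expanding in the orthogonal monomials on $S_k$ shows that $\operatorname{Var}_{S_k}F_k$ is a sum of squares of elements of $\mathcal F_r$ in the remaining rotations. Since $\mathbb E_{S_k}F_k=0$, its mean is $\mathbb E_uF_k^2\ge\sum_{j\in J_k}\lambda_j^2y_j$. Lemmas S1 and S3 now give
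$$
|\mathbb E_ue^{iF}|\le\kappa_r^{\alpha n}\Big(\prod_{k\in K}\sum_{j\in J_k}\lambda_j^2y_j\Big)^{-\alpha/2}. \tag{S10}
$$

Expand the product as a sum over the choices $(j_k)_{k\in K}$. For each choice, the sets $P_{kj_k}$ are disjoint, so Lemma S4 applies. By superadditivity,
$$\mathcal T_\alpha\Big[\prod_{k\in K}\sum_{j\in J_k}\lambda_j^2y_j\Big]\ge\prod_{k\in K}\frac{\xi_k^2V_k}8.$$
Averaging (S10) over $X_M$ proves (S8) with $c=\sqrt8\,\kappa_r$.

We pass to (S9) by the standard Gaussian form of Esseen's smoothing argument. Put $x_k=(\partial_kC-v_k)/(\varepsilon\sqrt{V_k})$, and let $\zeta_k$ be independent standard Gaussians. For a pairwise separated class $K'$, Eq. (S8) gives
$$
\mathbb E\,e^{-\frac12\sum_{K'}x_k^2}=\mathbb E_\zeta\mathbb E\,e^{i\sum_{K'}\zeta_kx_k}\le\big[(c\varepsilon)^\alpha\,\mathbb E|\zeta_1|^{-\alpha}\big]^{|K'|}.
$$
Markov's inequality, followed by Hölder's inequality over the $\Delta$ classes, yields
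$$
\Pr\Big[\sum_Kx_k^2\le n\Big]\le e^{n/2\Delta}\,\mathbb E\,e^{-\frac1{2\Delta}\sum_Kx_k^2}\le\big[e^{1/2}(c\varepsilon)^\alpha\,\mathbb E|\zeta_1|^{-\alpha}\big]^{n/\Delta}.
$$
Enlarging $c$ proves (S9). ∎

We now specialize to bounded local depth.

**Proof of Theorem 2.** Let $J_k$ consist of all terms meeting $s(B_k)$, and let $P_{kj}$ consist of all blocks meeting $A_j$. Then $k\in P_{kj}$ and $|P_{kj}|\le r\chi$.

Consider the event that the walk from $h_j$ keeps support exactly $A_j$ throughout. On this event it visits exactly the blocks of $P_{kj}$. At such a block $t$, the support is kept with probability
$$3^{|A_j\cap s(B_t)|}\big/\big(4^{|s(B_t)|}-1\big)\ge3\cdot4^{-\beta}.$$
Given the event, the final string is uniform among those with support $A_j$, so it lies in $\{I,Z\}^{\otimes N}$ with probability at least $3^{-r}$. Hence
$$W(j,k,P_{kj})\ge2\cdot3^{-r}(3\cdot4^{-\beta})^{|P_{kj}|}.$$
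The factors of $3$ cancel the discount in Definition S2, leaving $V_k\ge3^{-r}\Lambda_k$.

Next we count the blocks $k'$ that are not separated from $k$. A block meets at most $\beta z$ terms, and a term meets at most $r\chi$ blocks. So $P_k\cap P_{k'}\ne\varnothing$ for at most $(\beta zr\chi)^2$ values of $k'$.

A qubit shares a term with at most $zr$ qubits, itself included. If $\bar S_k\cap\bar S_{k'}\ne\varnothing$, then four such steps lead from $s(B_k)$ to $s(B_{k'})$. This happens for at most $\beta\chi(zr)^4$ values of $k'$.

The two counts include $k$ itself and sum to at most $\Delta$. Greedy coloring therefore partitions $K$ into $\min\{n,\Delta\}$ pairwise separated classes, some possibly empty. Equation (S9), with $c$ enlarged by a factor $3^{r/2}$, gives Eq. (2).

For Eq. (3), put $x=(c\tau/\sqrt\Lambda)^\alpha$. We may assume $x<1$. Let $\mathbf 1_k$ be the indicator of $\|\nabla_kC\|\le\tau$. Since $|\partial_kC|\le\|\nabla_kC\|$, Eq. (S9) gives $\mathbb E\prod_{k\in K''}\mathbf 1_k\le x^{|K''|}$ for every pairwise separated set $K''$. Each color class $K'$ therefore satisfies
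$$\mathbb E\,x^{-\sum_{K'}\mathbf 1_k}\le\mathbb E\prod_{k\in K'}(1+x^{-1}\mathbf 1_k)\le2^{|K'|}.$$
Hölder's inequality over the classes gives $\mathbb E\,x^{-\sum_k\mathbf 1_k/\Delta}\le2^{M/\Delta}$. Markov's inequality then gives $\Pr[\sum_k\mathbf 1_k\ge\delta M]\le(2x^\delta)^{M/\Delta}$. ∎

Part (a) of Theorem 3 combines Eq. (3) with the known fact that momentum descent contracts phase-space volume at a rate independent of the cost [17]. Parts (b) and (c) use a direct argument. The one-gate step in (c) is similar in spirit to the local reverse-variance bound of Ref. [18].

**Proof of Theorem 3.** (a) Equation (3) applies with $\Lambda=2\lambda^24^{-r\chi\beta}$. We have $M\ge N/\beta$, and the parameter space has dimension $D\le4^\beta\chi N$.

The first update in (4) is a bijection of phase space that multiplies the measure $\operatorname{vol}\times\text{Lebesgue}$ by $\gamma^D$. The second is a bijection that preserves this measure, by Haar invariance. By induction, $\|p\|\le\varrho/(1-\gamma)$ at every step.

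Under a Haar initialization, the circuit at step $t$ therefore lies in a given set $\mathcal Z$ with probability at most $\gamma^{-Dt}(1-\gamma)^{-D}\operatorname{vol}\mathcal Z$. By Hölder's inequality, the probability under a $b$-diffuse initialization is at most
$$e^{N/b}\big[\gamma^{-Dt}(1-\gamma)^{-D}\operatorname{vol}\mathcal Z\big]^{b/(1+b)}.$$
Take $\mathcal Z=\mathcal Z(e^{-\mu(1+t)},\delta)$. By Eq. (3), the logarithm of this bound is at most
$$(1+t)N\Big(c'-\frac{b\,\alpha\delta\mu}{(1+b)\beta\Delta}\Big),$$
where $c'$ is independent of $N,t,\mu$. For a large enough constant $\mu$, the probability is at most $e^{-2(1+t)N}$. The sum over $t\ge0$ is at most $e^{-N}$.

*Preparation for (b) and (c).* For each qubit $q$, choose a Pauli operator $\Omega_q$ on $q$ that anticommutes with a term having $|\lambda_j|\ge\lambda$. Put $Q_q=i[\Omega_q,H]$. The output expectation $\langle Q_q\rangle$ is the $\Omega_q$ component of the gradient of the last block on $q$. Hence
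$$\|\nabla C\|^2\ge\sum_q\langle Q_q\rangle^2.$$

The operator $Q_q$ has norm at most $2z$. It acts on the union $E_q$ of the supports of the terms on $q$, and $|E_q|\le zr$. Its mean square expectation in a random product state is at least $y_*^2:=4\lambda^23^{-r}$. So some product state $\bigotimes_{x\in E_q}w_x|0\rangle$, with $w_x\in SU(2)$, gives $|\langle Q_q\rangle|\ge y_*$.

Let $\mathcal B_q$ be the set of blocks meeting $E_q$, so $|\mathcal B_q|\le\ell:=zr\chi$. Each $\mathcal B_q$ intersects at most $\ell\beta zr$ of these sets. We can thus select $n=\Omega(N)$ qubits whose sets $\mathcal B_q$ are disjoint.

For a selected $q$ and $t\in\mathcal B_q$, let the *reference value* $B_t^*$ be the tensor product of the $w_x$ over the qubits $x\in E_q$ first touched by block $t$, with identities elsewhere. If all blocks of $\mathcal B_q$ take their reference values, then $|\langle Q_q\rangle|\ge y_*$ whatever the other blocks are.

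(b) Moving one block by a geodesic distance $x$ changes $\langle Q_q\rangle$ by at most $4z2^{\beta/2}x$. There is therefore a constant $x_0>0$ such that $|\langle Q_q\rangle|\ge y_*/2$ whenever all blocks of $\mathcal B_q$ are within $2x_0$ of their reference values.

Call a selected $q$ *good* if these blocks are initially within $x_0$ of their reference values. These events are independent, and each has probability at least a constant $p_0>0$. By the Chernoff bound, at least $p_0n/2$ qubits are good, except with probability $e^{-p_0n/8}$.

A circuit within distance $x_0\sqrt{p_0n}/2$ of the initial one has at most $p_0n/4$ blocks displaced by more than $x_0$. It therefore satisfies $\|\nabla C\|^2\ge p_0ny_*^2/16$. This proves the first claim for a suitable $c_1$.

Along gradient flow, the energy drop equals $\int\|\nabla C\|^2dt$, which is also the integral of $\|\nabla C\|$ with respect to arc length. If the flow stays in the ball for unit time, the drop is at least $c_1N$. If it leaves earlier, the drop is at least $c_1^{3/2}N$.

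(c) For a selected $q$, let $e_q(t)$ be the value of $\langle Q_q\rangle$ when the blocks of $\mathcal B_q$ later than $t$ are set to their reference values. Evolved backward to time $t$ in this circuit, $Q_q$ remains supported on $E_q$. Thus $e_q(t)$ depends only on $B_1,\dots,B_t$, and $e_q(t)=e_q(t-1)$ for $t\notin\mathcal B_q$. Also $|e_q(0)|\ge y_*$ and $e_q(M)=\langle Q_q\rangle$.

For $t\in\mathcal B_q$, condition on the earlier blocks. Then $e_q(t)=f(B_t)$, where $f$ is affine in the adjoint action of $B_t$ and $f(B_t^*)=e_q(t-1)$. Such functions form a translation-invariant space of dimension at most $m=16^\beta$. For any orthonormal basis of this space, the sum of squares is constant and equal to the dimension. Cauchy–Schwarz then gives
$$\max f^2\le m\,\mathbb Ef^2,$$
and $\mathbb Ef^2$ is the same for every 2-design.

It follows that $f^2\ge\mathbb Ef^2/2$ with conditional probability at least $1/(2m)$. On that event, $e_q(t)^2\ge e_q(t-1)^2/(2m)$. The probability bound holds for every history, so these successes stochastically dominate independent trials with success probability $1/(2m)$.

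The sets $\mathcal B_q$ are disjoint. By the Chernoff bound, except with probability $e^{-\Omega(N)}$, at least $n(2m)^{-\ell}/2$ selected qubits succeed at all their blocks. Each contributes at least $y_*^2(2m)^{-\ell}$ to $\|\nabla C\|^2$. ∎
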